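# Efficient Agnostic Active Learning of Intersections of Halfspaces under S-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time active learning algorithm for intersections of any fixed number of origin-centered halfspaces under $s$-concave distributions in $\mathbb R^n$. For arbitrary labels and any fixed $\gamma>0$, it reaches error $(1+\gamma)\mathrm{OPT}+\epsilon$. The number of labels it requests is polynomial in $n$, $\log(1/\epsilon)$ and the inverse frequency of the positive class. To our knowledge, this is new even for two halfspaces under the Gaussian distribution. The result holds for $s\ge-1/(n+r)$ with any fixed $r>0$. It needs neither isotropy nor a finite mean, and it covers the Cauchy distribution. The main geometric fact is that the points whose labels cannot be deduced by convexity lie in a few convex sets of small total mass. We also show that exponential label savings are impossible at $s=-1/n$, and that the exponent of $\log(1/\epsilon)$ must grow with the number of halfspaces.

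## 1 Introduction

An active learner sees unlabeled examples and pays only for the labels it requests. Ideally it runs in polynomial time, tolerates noise, and needs exponentially fewer labels than a passive learner. In high dimension, these goals have been met together mainly for a single halfspace.

Balcan and Zhang [5] extended three lines of work from log-concave to isotropic $s$-concave distributions with $s\ge-1/(2n+3)$. Their margin-based algorithm is efficient and noise-tolerant, but learns one halfspace. Their disagreement-based bound allows arbitrary labels, but comes without an efficient algorithm. Their version of Baum's algorithm learns two halfspaces, but is passive and needs clean labels. In this work we give one algorithm that is efficient, active and agnostic, for any fixed number $k$ of halfspaces.

**Why do the existing methods stop at one halfspace?** A margin-based learner refines its current hyperplane inside a shrinking band. In an intersection, a facet may only shave off a corner, or split another facet into two nearly parallel pieces. Such a facet is invisible until the last round, so there is no hyperplane to refine. A disagreement-based learner must search over the class, which is NP-hard in general already for two halfspaces [9]. Improper learners avoid that search, but they do not say where their hypothesis may be wrong.

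### 1.1 Our Contributions

**Theorem 1 (Informal).** *Fix $k$ and $\gamma,r>0$. Let $\mathcal D$ be $s$-concave with $s\ge-1/(n+r)$, and suppose every halfspace containing the origin has at least constant mass. Let $p$ be the frequency of positive labels. For intersections of $k$ origin-centered halfspaces:*

1. *(Ambiguous Region) After $M$ clean examples, almost all points whose labels do not follow by convexity lie in $\mathrm{poly}(n,\log M)$ convex sets of total mass $\mathrm{poly}(n,\log M)/(pM)$. (Theorems 3 and 5)*
2. *(Agnostic Active Learning) For arbitrary labels, error $(1+\gamma)\mathrm{OPT}+\epsilon$ is achievable in polynomial time with $\mathrm{poly}(n,\log(1/\epsilon),1/p)$ labels. (Theorem 7)*
3. *(Lower Bounds) Both $\Omega(1/p)$ and $\Omega(\log^{k-3}(1/\epsilon))$ labels are necessary. At $s=-1/n$, $\Omega(1/\epsilon)$ labels are necessary. (Theorem 8)*

| | Halfspaces | Marginal | Error | Labels, in $\epsilon$ | Time |
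|---|---|---|---|---|---|
| Margin-based [2, 5] | 1 | isotropic, $s\ge-\frac1{2n+3}$ | $O(\mathrm{OPT})+\epsilon$ | polylog if $s=0$ | polynomial |
| Baum's algorithm [22, 5] | 2 | isotropic, $s\ge-\frac1{2n+3}$ | noiseless | polynomial | polynomial |
| Vempala [28] | $k$ | log-concave | noiseless | polynomial | polynomial |
| Diakonikolas et al. [14] | $k$, affine | log-concave | $(1+\gamma)\mathrm{OPT}+\epsilon$ | polynomial | quasi-polynomial |
| This work | $k$ | $s\ge-\frac1{n+r}$ | $(1+\gamma)\mathrm{OPT}+\epsilon$ | polylog | polynomial |

Our hypothesis is improper. The exponents are explicit in the realizable case. In the agnostic case they come from a compactness argument, and we do not estimate them.

### 1.2 Our Techniques

**Inference by Convexity:** We run the CAL algorithm [12] with the class of all convex cones in place of the true class. Each inference then takes only linear programming. This class has infinite VC dimension, but it behaves well near a cone with $k$ facets. We prove this with Macbeath regions in marginals of dimension at most $k+1$, in the spirit of the cap coverings of Bárány and Larman [7].

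**Covering the Ambiguous Region:** The first $1/(10\,\mathrm{OPT})$ examples are likely to be clean. They leave an ambiguous region of mass about $\mathrm{poly}(n)\cdot\mathrm{OPT}$, on which inverse-polynomial accuracy suffices. This region is not convex, but a few convex sets cover it. The distribution on it is therefore dominated by a sum of polynomially many log-concave measures, which the learner does not know.

**Learning on the Region:** We reweight a sample at random until every affine function is concentrated and anti-concentrated. Semidefinite programs propose the reweightings. Each proposal either reveals information about the unknown component or brings the components closer to log-concavity. Only logarithmic progress of either kind is possible, so a polynomial sample suffices.

## 2 Related Work

**Active Learning of Halfspaces:** Disagreement-based learning goes back to [12, 3, 19], and efficient margin-based learning under log-concave marginals to [4, 2]. El-Yaniv and Wiener [17] connect CAL with error-free selective classification and use convex hulls to analyze one halfspace in fixed dimension. Sharma [26] studies one halfspace under $s$-concave marginals and identifies $-1/n$ as the threshold for disagreement bounds at a point of positive depth. Some restriction on offsets, such as ours, is needed for exponential savings [13].

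**Intersections of Halfspaces:** Baum [8] and Klivans et al. [22] learn two halfspaces passively. Vempala [28] learns $k$ of them using the cone dual to the positive examples, and our inference of positive labels is close to his approach. Membership-query algorithms [24] may synthesize points, which our learner cannot do. For distribution-free learning in subexponential time, see [1].

**Agnostic Learning under Log-Concave Distributions:** The closest work to our passive subroutine is that of Diakonikolas, Kane and Ma [14]. They combine boosting with a partition of one log-concave measure, in time quasi-polynomial in the inverse accuracy. We follow their use of boosting. We prove the subroutine in full because we need polynomial time and many unknown components.

The proof draws on stochastic localization [16], correlation rounding [6], log-concave projection [15], certifiable anti-concentration [21], the reduction from learning to refutation [23], and potential-based boosting [20]. It relies on a theorem from Storozhenko's preprint [27], stated in Appendix D.

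## 3 Preliminary

**Notations:** We write $|x|$ for the Euclidean norm and $B_R$ for the ball of radius $R$ about the origin. The set of nonnegative combinations of $S$ is $\mathrm{cone}(S)$, and $\mathcal D|_A$ is $\mathcal D$ conditioned on $A$. Unnumbered constants $c,C$ and the symbol $\asymp$ may depend on $k,r,\alpha,\gamma$.

The learner draws points from the marginal $\mathcal D$ of a distribution $\mathcal P$ on $\mathbb R^n\times\{\pm1\}$ and may request their labels. A *$k$-cone* is a set $K=\{x:\ell_1(x)\ge0,\dots,\ell_k(x)\ge0\}$, where the $\ell_i$ are nonzero linear forms. Its classifier $h_K$ equals $+1$ on $K$ and $-1$ elsewhere. We put $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{OPT}=\inf_K\mathrm{err}(h_K)$. Polynomial time means polynomially many arithmetic operations and solutions of polynomial-size linear and semidefinite programs.

### 3.1 From S-Concavity to Covered Distributions

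**Definition 1.** For $s<0$, a density $f$ is *$s$-concave* if $f^s:\mathbb R^n\to(0,\infty]$ is convex. For $0<r\le1$, a distribution is *$(r,\alpha)$-admissible* if its density is $-1/(n+r)$-concave and every halfspace containing the origin has mass at least $\alpha$.

The condition weakens as $s$ decreases, and log-concave densities satisfy it for every $s<0$. The distributions of [5] are $(1,1/4)$-admissible, by their lemma on centroid-centered halfspaces. Symmetric distributions have $\alpha=1/2$, and the multivariate Cauchy distribution has $r=1$.

**Definition 2.** A distribution $\nu$ with a density is *$(m,\eta)$-covered* if $\nu\le\mu_1+\dots+\mu_m+\nu_0$, where the $\mu_i$ are probability measures with log-concave densities and $\nu_0$ has mass at most $\eta$.

## 4 Structural Results: The Ambiguous Region

Throughout this section, $\mathcal D$ is $(r,\alpha)$-admissible and $X\sim\mathcal D$. Omitted proofs are in the appendices.

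### 4.1 Low-Dimensional Marginals

The following lemma replaces isotropy.

**Lemma 2 (Marginals).** *Every space $E$ of linear forms of dimension $d\le k+1$ has a basis, defining a map $T_E:\mathbb R^n\to\mathbb R^d$, for which the density $g$ of $T_EX$ satisfies*
$$c\,\mathbf 1\{|u|\le c\}\le g(u)\le C(1+|u|)^{-d-r}.$$

### 4.2 Covering by Convex Sets

Fix a $k$-cone $K$ and $0<\rho\le1$. Let $K_\rho$ be the set of $y\in K$ such that $\mathcal D(K\cap\{w<0\})\ge\rho$ for every nonzero linear form $w$ with $w(y)\le0$. The *shadow* of a point $x\notin K$ is
$$\mathrm{Sh}(x)=\{z\notin K:\ \lambda z-x\in K_\rho\text{ for some }\lambda>0\}.$$
Once $K_\rho$ is known to be positive, a negative example in the shadow proves that $x$ is negative. The *ambiguous region* is
$$Z_\rho=(K\setminus K_\rho)\cup\{x\notin K:\mathcal D(\mathrm{Sh}(x))<\rho\}.$$

**Theorem 3 (Covering).** *Let $G=Cn^{3k+4}\log^k(2n/\rho)$. If $\mathcal D(K)\ge G\rho$, then $Z_\rho$ is covered by at most $G$ convex sets whose masses sum to at most $G\rho$.*

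Nothing is assumed about the sizes of the facets or the angles between them.

### 4.3 From Convex Sets to Log-Concave Measures

Conditioning on a convex set preserves $s$-concavity, so the next lemma applies to each set in the cover.

**Lemma 4 (Layers).** *A $-1/(n+r)$-concave distribution is $(\lceil Cn^{3/2}/\sqrt\eta\rceil,\eta)$-covered for every $0<\eta<1$.*

*Proof.* For an $s$-concave density $f$ with $s>-1/n$, we have $\mathrm{Var}(\log f(X))\le\sum_{i=1}^n(1+is)^{-2}$ [18, Cor. 5.4]. Here this is at most $Cn^3$. By Chebyshev's inequality, all but $\eta$ of the mass lies in $Cn^{3/2}/\sqrt\eta$ layers $\{2^j<f\le2^{j+1}\}$. The convex set $\{f>2^j\}$ has volume at most $2^{-j}$. So on the $j$th layer, $f$ is at most twice the uniform density of that set. ∎

## 5 Applications: Active Learning of Intersections

### 5.1 Realizable Case

**Algorithm 1 (Inference by Convexity).** Start with $S^+=S^-=\emptyset$ and repeat $M$ times:

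1. Draw $x\sim\mathcal D$.
2. If $x\in\mathrm{cone}(S^+)$, infer the label $+1$.
3. Otherwise, if $\mathrm{cone}(S^+\cup\{x\})$ meets $S^-$, infer $-1$.
4. If neither rule applies, request the label.
5. Add $x$ to $S^+$ or $S^-$ accordingly.

Output the two rules and the region $\mathcal U_M$ where neither applies.

**Theorem 5.** *Let $\mathcal D$ be $(r,\alpha)$-admissible, with labels given by a $k$-cone of mass at least $p$. Then the rules never err, and*
$$\mathbb E\,\mathcal D(\mathcal U_M)\le\frac{Cn^{3k+5}\log^{k+1}(2nM)}{pM}.$$
*The expected number of requested labels is at most $Cn^{3k+5}\log^{k+2}(2nM)/p$.*

### 5.2 A Passive Subroutine

**Theorem 6.** *For all $k$ and $\gamma>0$ there are a constant $C_1$ and an algorithm with the following property. It is given $m$, $\epsilon$ and labeled examples with an $(m,\eta)$-covered marginal. It runs in time $(2nm/\epsilon)^{C_1}$ and, with probability at least $0.9$, outputs $h$ with*
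$$\mathrm{err}(h)\le(1+\gamma)\mathrm{OPT}+C_1\eta+\epsilon.$$

### 5.3 Efficient Learning with Arbitrary Labels

**Algorithm 2 (Agnostic Active Learning).** The parameters are specified in Appendix E.

1. Start a list of candidates with the constant $-1$.
2. For each guess $\bar\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ up to $2$, repeat $O(\log(1/\delta))$ times:
   - Run Algorithm 1 with $M=\lfloor1/(10\bar\eta)\rfloor$, abandoning the run if it exceeds its label budget.
   - Run the algorithm of Theorem 6 on examples that fall in $\mathcal U_M$.
   - Add the candidate that follows the result on $\mathcal U_M$ and the two rules elsewhere.
3. Compare each pair of candidates on points where they disagree. Output a candidate that loses no comparison.

**Theorem 7 (Main).** *For all $k$ and $\gamma,r,\alpha\in(0,1]$ there is a constant $C$ such that the following holds for $\epsilon,\delta,p\in(0,1/2)$. Let $\mathcal P$ have an $(r,\alpha)$-admissible marginal and satisfy $\Pr[y=+1]\ge p$. With probability at least $1-\delta$, Algorithm 2 outputs $h$ with*
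$$\mathrm{err}(h)\le(1+\gamma)\mathrm{OPT}+\epsilon.$$
*It requests at most $\big(\frac np\log\frac1{\epsilon\delta}\big)^C$ labels. Its running time, its unlabeled sample size and the time to evaluate $h$ are at most $\big(\frac n{\epsilon p}\log\frac1\delta\big)^C$.*

## 6 Lower Bounds

**Theorem 8.** *Consider active learners that succeed with probability $2/3$, with no limit on computation.*

*(a) For $k=2$, a Gaussian marginal, clean labels and $\epsilon<p\le1/4$, they need $\Omega(1/p)$ labels.*

*(b) Fix $k\ge4$ and $A\ge1$. For a Gaussian marginal in $\mathbb R^{k-1}$ and $p=2^{-k}$, reaching error $A\cdot\mathrm{OPT}+\epsilon$ needs $\Omega(\log^{k-3}(1/\epsilon))$ labels.*

*(c) Let $n=3$, $k=1$ and $p=1/2$, with clean labels. Suppose the learner works for all symmetric $-1/n$-concave marginals, with unlabeled sample size bounded by a function of $\epsilon$. Then it needs $\Omega(1/\epsilon)$ labels.*

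## 7 Conclusions

Intersections of a fixed number of origin-centered halfspaces admit efficient agnostic learning with exponential label savings whenever $s\ge-1/(n+r)$ for a fixed $r>0$. This fails at $r=0$. The optimal exponents remain open. So does the extension to non-convex functions of halfspaces, where inference by convexity is unavailable.

## A Proof of Lemma 2

A $d$-dimensional marginal of a $-1/(n+r)$-concave density is $-1/(d+r)$-concave [11, Thm 3.3]. So in any basis, $g=\phi^{-d-r}$ with $\phi$ convex.

Fix a ball on which $\phi\le b$. Shrinking it towards a point $u$ by a factor $t\le1$ gives a ball on which $\phi\le\phi(u)+tb$. With $t=\phi(u)$, this ball has mass at least of order $t^{-r}$. Hence $\phi_0=\inf\phi>0$. The same shrinking shows that the convex set $\{\phi\le2\phi_0\}$ has positive volume. Its volume is also finite. By John's theorem, we can choose the basis so that it lies between balls of radii $1$ and $d$ about a point $a$.

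Convexity along rays from a point where $\phi\le1.5\phi_0$ gives $\phi(u)\ge c\phi_0(1+|u-a|)$. Since $\int g=1$, we get $\phi_0\asymp1$ and $g(u)\le C(1+|u-a|)^{-d-r}$. The halfspace $\{u:u\cdot a\le0\}$ has mass at least $\alpha$ and at most $C|a|^{-r}$. So $|a|\le C$, which proves the upper bound.

In particular, one-dimensional marginals of $g$ have bounded densities. For any $u$, the convex set $\{g>g(u)\}$ omits $u$. Thus $g\le g(u)$ on an open halfspace with $u$ on its boundary. This halfspace has mass at least $\alpha-C|u|\ge\alpha/2$ when $|u|\le c$. Therefore
$$\int\min\{g(u),\,C(1+|v|)^{-d-r}\}\,dv\ge\alpha/2,$$
which forces $g(u)\ge c$. ∎

## B Proof of Theorem 3

Integrating Lemma 2 in polar coordinates gives, for every measurable cone $\Gamma$,
$$\Pr[T_EX\in\Gamma]\asymp\mathrm{vol}(\Gamma\cap B_1).\tag{1}$$
Let $\mathsf n(w)=(\mathbb E|w(X)|^{r/2})^{2/r}$. By Lemma 2, the form $w=\langle\theta,T_E\,\cdot\rangle$ has $\mathsf n(w)\asymp|\theta|$. So if $V\subseteq E$, then $T_V=S\,T_E$ for a surjection $S$ whose singular values are $\asymp1$.

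Choose forms $e_1,\dots,e_n$ with $\mathsf n(e_j)=1$ and maximal determinant, and put $\|x\|=\max_j|e_j(x)|$. By Cramer's rule, the coefficients of any $w$ in this basis are at most $\mathsf n(w)$ in absolute value. Hence $|T_Ex|\le Cn\|x\|$.

Let $V=\mathrm{span}(\ell_1,\dots,\ell_k)$, $d=\dim V$ and $U=T_V$. Take $R=Cn$ with $C$ large, so that $\pi(x)=Ux/\|x\|$ lies in $B_R$ for $x\ne0$. We regard the $\ell_i$ as unit forms on $\mathbb R^d$ and put $K'=UK\cap B_R$. For $u\in K'$, define the centered Macbeath region
$$\mathcal M(u)=\{v\in B_R:\ |\ell_i(v)|\le\ell_i(u)\text{ for all }i\}.$$
Call a set $A$ star-shaped if $tA\subseteq A$ for $0<t\le1$.

**Lemma 9.**

*(a) If $A\subseteq\mathbb R^d$ is star-shaped, then $\Pr[\pi(X)\in A]\le Cn\,\mathrm{vol}(A)$.*

*(b) If $\Gamma$ is a cone, then $\Pr[UX\in\Gamma,\ \|X\|\le R|UX|]\ge c\,\mathrm{vol}(\Gamma\cap B_1)$.*

*(c) Let $\sigma=CR^{3(d+1)}\rho$. If $Uy\in K'$, $\|y\|\le3R^2$ and $\mathrm{vol}\,\mathcal M(Uy)\ge\sigma$, then $y\in K_\rho$.*

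*Proof.* (a) Take $E=V+\mathbb Re_j$. The event $UX/|e_j(X)|\in A$ is a cone in the coordinates $T_E$. Since $|e_j|\le C$ on $B_1$, this cone meets $B_1$ inside $S^{-1}(CA)$. By (1) its probability is at most $C\,\mathrm{vol}(A)$. Now sum over $j$.

(b) Apply (a) to $A=\Gamma\cap B_{1/R}$ and subtract the result from (1).

(c) Let $w\ne0$ satisfy $w(y)\le0$, and take $E=V+\mathbb Rw$. The set $\{v:Sv\in\mathcal M(Uy),\ |v|\le CR\}$ is symmetric and has volume at least $c\sigma$. Its translate by $T_Ey$ lies in $B_{CR^3}$ and satisfies every constraint $\ell_i\ge0$. At least half of the translate has $w<0$. By (1), $\mathcal D(K\cap\{w<0\})\ge cR^{-3(d+1)}\sigma\ge\rho$. ∎

**Positive points.** Let $W=\{u\in K':\mathrm{vol}\,\mathcal M(u)<\sigma\}$. By (c), $\pi$ maps $K\setminus K_\rho$ into $W$. For $u\in W$, round each $\max\{\ell_i(u),\rho\}$ up to a power of two, $b_i$. Then $u$ lies in the symmetric convex set $\{v\in B_R:|\ell_i(v)|\le b_i\text{ for all }i\}$.

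If every $\ell_i(u)\ge\rho$, this set lies in $2\mathcal M(u)$. Otherwise it lies in a slab of width $4\rho$. In both cases its volume is at most $2^d\sigma$. So $W$ is covered by at most $m_0=(C\log(2n/\rho))^k$ such sets.

**Negative points.** Put $\sigma'=2^{d+1}m_0\sigma$, so that $\sigma'\ge2\,\mathrm{vol}(W)$. By (1) and the hypothesis, $\mathrm{vol}(K')\ge c\,\mathcal D(K)\ge2k\sigma'$. Choose $t_i>0$ so that $A_i=\{u\in K':\ell_i(u)<t_i\}$ has volume $\sigma'$.

Suppose that $\|x\|=1$ and $\ell_i(Ux)<-t_i$ for some $i$. We show that $x\notin Z_\rho$. Let $\Gamma$ be the set of positive multiples of $Ux+(A_i\setminus W)\subseteq B_{2R}$. Consider any $z$ with $Uz\in\Gamma$ and $\|z\|\le R|Uz|$. It has $\ell_i(Uz)<0$, so $z\notin K$. For some $\lambda>0$, the point $y=\lambda z-x$ has $Uy\in A_i\setminus W$ and $\|y\|\le2R^2+1$. By (c), $z\in\mathrm{Sh}(x)$. By (b), the shadow has mass at least $c(2R)^{-d}\sigma'\ge\rho$.

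It follows that $\pi$ maps $Z_\rho\setminus K$ into $P_{-1}\setminus P_0$, where
$$P_\lambda=\{u\in B_R:\ell_i(u)\ge\lambda t_i\text{ for all }i\}.$$
By Brunn–Minkowski, $F(\lambda)=\mathrm{vol}(P_\lambda)$ is log-concave. Also $F(1)\ge F(0)-k\sigma'\ge F(0)/2$. Hence
$$F(-1)-F(0)\le\frac{F(0)^2}{F(1)}-F(0)\le2k\sigma'.$$
The set $P_{-1}\setminus P_0$ is the union of the $k$ convex star-shaped sets $P_{-1}\cap\{\ell_i<0\}$.

**The cover.** We have covered $\pi(Z_\rho\setminus\{0\})$ by $m_0+k$ convex star-shaped sets of total volume $C\sigma'$. The preimage of each is a union of $2n$ convex cones, one for each condition $\pm e_j(x)=\|x\|$, and these overlap in null sets. By (a), the masses of all these cones sum to at most $Cn\sigma'\le G\rho$. Adding $\{0\}$ completes the cover. ∎

## C Proof of Theorem 5

The rules are correct because $K$ is a convex cone. So after $t$ steps the algorithm holds $t$ correctly labeled independent examples. Put $\rho_t=Cn\log(2t)/t$. The bound on $\mathcal D(\mathcal U_t)$ is trivial if $\rho_t>1$.

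The sets $K\cap\{w<0\}$ form a class of VC dimension at most $n$. By the $\epsilon$-net theorem [10], with probability $1-t^{-2}$ the sample meets every such set of mass at least $\rho_t$. Farkas' lemma then gives $K_{\rho_t}\subseteq\mathrm{cone}(S^+)$. On this event, a point $x\notin K$ is inferred whenever the sample meets its shadow. For a fixed $x\notin K\cup Z_{\rho_t}$, the sample misses the shadow with probability at most $e^{-t\rho_t}\le t^{-2}$. By Fubini's theorem,
$$\mathbb E\,\mathcal D(\mathcal U_t\setminus Z_{\rho_t})\le2t^{-2}.\tag{2}$$
Moreover $\mathcal D(Z_{\rho_t})\le G\rho_t/p$. This follows from Theorem 3 if $p\ge G\rho_t$, and is trivial otherwise. The first bound follows. Summing it over $t<M$ bounds the expected number of labels. ∎

## D Proof of Theorem 6

We build a test that distinguishes random labels from labels correlated with a $k$-cone, and then convert it into a learner. Notation introduced here is local to this appendix.

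### D.1 Reweighting a Covered Sample

Give points $x_1,\dots,x_N$ weights $\omega_j\ge0$ of total mass $|\omega|\le1$. Let $J$ be a random index with law $\omega/|\omega|$. For functions on the support of $\omega$, the symbols $\mathbb E$ and $\|\cdot\|$ refer to $L^2(J)$.

A *$d$-model* consists of a partition of the support into cells and a bounded random vector $Y$ coupled with $J$. On a one-point cell, $Y=1$. On any other cell, $Y\in\mathbb R^{n+1}$, and its conditional moment tensors of order at most $d$ are within $1/d$, in Frobenius norm, of those of a vector $Y^\circ$. Here $Y^\circ$ has a compactly supported log-concave density and $\mathbb E\,Y^\circ Y^{\circ\top}=I$. Let $\mathsf c$ be the cell of $J$. Let $\Pi$ be the orthogonal projection in $L^2(J,Y)$ onto the functions that are linear in $Y$ on each cell.

A *kernel* is a positive semidefinite matrix $A$ with $\mathbb EA_{JJ}\le1$. By the spectral theorem, $A=\mathbb E_v[vv^\top]$ for a random function $v$ with $\|v\|\le1$. The kernel is *affine* if its range consists of restrictions of affine functions. Define
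$$\mathrm{gap}(A)=\mathbb E_v\|v-\Pi v\|^2,\qquad\mathrm{btw}(A)=\mathbb E_v\,\mathrm{Var}\big(\mathbb E[v\mid\mathsf c]\big).$$
Both are linear in $A$. The second is the variance between cells.

**The process.** Fix $d\ge4$ and a small $\zeta>0$. Put $\Lambda=(2nm)^{C_2}$, $N=\Lambda^{50d}$ and $\tau=N^{-2}$. Start from $\omega_j=1/N$ and repeat $\lceil\tau^{-2}\zeta\log\Lambda\rceil$ times:

1. Obtain an affine kernel $A$ and a kernel $B$ from any rule that sees only the points, the weights and its own coins.
2. Draw $v$ from $A$ with probability $1-\zeta$, and from $B$ otherwise. Put $f=v-\mathbb Ev$.
3. Draw a uniform sign $\xi$ and multiply each $\omega_j$ by $1+\xi\tau f_j$.
4. Set to zero every weight outside $[N^{-2},\Lambda/N]$.

Note that $|f_j|\le N$. If all weights vanish, the process stays there and both kernels count as zero.

**Lemma 10.** *There are $\eta_0>0$ and $C_2$, depending only on $d$ and $\zeta$, with the following property. Suppose the points are drawn independently from an $(m,\eta_0)$-covered distribution. Then each state can be given a $d$-model with at most $m$ cells of more than one point, so that at a uniformly random step*
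$$\mathbb E\big[\mathrm{gap}(A)+\mathrm{btw}(B)+(1-|\omega|)+\omega(\text{one-point cells})\big]=O(\zeta).$$
*The implied constant is absolute.*

*Proof.* Let $\eta_0=\zeta^3/(100d)$. Take $C_2$ so large that $\Lambda$ exceeds each factor of the form $O_{d,\zeta}(1)(nm)^{O(d)}$ below. Terms $o(1)$ vanish as $C_2$ grows.

**Components.** Write the distribution as $\nu_0+\sum_i\nu_i$ with $\nu_i\le\mu_i$. For component $i$, use affine coordinates in which $\mu_i$ has mean zero and covariance $\Lambda^{-2}I$. Restrict $\mu_i$ and $\nu_i$ to the unit ball, and move the rest of $\nu_i$ into $\nu_0$. The mass of $\nu_0$ stays below $2\eta_0$. Let $S_i$ be the set of indices drawn from $\nu_i$. Write $z=(1,x)$ and $\mathcal B=\{(1,x):|x|\le1\}$.

For a tensor $\Theta$ of unit Frobenius norm, the function
$$\varphi_\Theta(z)=\max_{y\in\mathcal B}\langle\Theta,\,z\otimes y^{\otimes d}\rangle$$
is convex. We consider the concave functions
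$$\psi(z)=\langle\theta,z\rangle-\int\varphi_\Theta(z)\,d\lambda(\Theta),$$
where $\lambda$ is a nonnegative measure of finite mass $|\lambda|$.

With probability $1-o(1)$, the following two statements hold for every $i$.

(E1) For every unit $\theta$, at most $5\Lambda^{-4}N$ indices $j\in S_i$ have $|\langle\theta,z_j\rangle|\le\Lambda^{-5}$.

(E2) Whenever $|\theta|,|\lambda|\le\Lambda^{16d}$,
$$\frac1N\sum_{j\in S_i}\min\{\Lambda,e^{\psi(z_j)}\}\,z_jz_j^\top\preceq\int e^\psi zz^\top d\mu_i+\Lambda^{-20}I.$$

For (E1), the slab misses $\mathcal B$ if the linear part of $\theta$ has norm below $1/2$. Otherwise its $\mu_i$-mass is at most $4\Lambda^{-4}$, since a log-concave density of variance one is at most $1$. The VC theorem transfers this to the sample.

For (E2), the map $\Theta\mapsto\varphi_\Theta(z)$ is $2^d$-Lipschitz on a space of dimension $(n+1)^{d+1}$. So these $\psi$ have Rademacher complexity at most $\Lambda^{16d}(2n)^{O(d)}/\sqrt N$. The map $t\mapsto\min\{\Lambda,e^t\}$ is $\Lambda$-Lipschitz. By symmetrization and contraction, the expected deviations, summed over all entries and all $i$, are at most $\Lambda^{2-9d}$. Now use $\nu_i\le\mu_i$ and Markov's inequality.

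We assume (E1) and (E2) from now on. On other samples we use one-point cells only.

Call $i$ *active* as long as $\omega(S_i)$ has never been below $\Lambda^{-2}$. The cells are the active components and the remaining single points. For an active $i$, put $\pi=\omega(S_i)$ and $M_\omega=\sum_{j\in S_i}\omega_jz_jz_j^\top$. We use the same notation for the second moments of other measures. By (E1),
$$M_\omega\succeq\tfrac12\pi\Lambda^{-10}I.\tag{3}$$

**The model.** Let $\psi$ minimize
$$\Phi_i(\omega,\psi)=\sum_{j\in S_i}\omega_j\log\big(1+N\omega_je^{-\psi(z_j)}\big)+\frac1\zeta\int e^\psi d\mu_i+\Lambda^{-30d}\big(|\theta|^2+|\lambda|^2\big).$$
All terms are nonnegative and $\Phi_i(\omega,0)\le\Lambda$. So a minimizer exists by weak compactness, and it has $|\theta|,|\lambda|\le\Lambda^{15d+1/2}$. Define
$$\rho=\zeta^{-1}e^\psi\mu_i,\qquad q_j=\omega_j\,\frac{N\omega_j}{N\omega_j+e^{\psi(z_j)}}.$$
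The measure $\rho$ is log-concave. Since $\omega_j-q_j\le\min\{\Lambda,e^{\psi(z_j)}\}/N$, (E2) gives
$$M_\omega-M_q\preceq\zeta M_\rho+\Lambda^{-20}I.\tag{4}$$
Adding mass to $\lambda$ at $\Theta$ cannot decrease $\Phi_i$. Hence, for every unit $\Theta$,
$$\Big\langle\Theta,\int z^{\otimes(d+1)}d\rho\Big\rangle\le\int\varphi_\Theta\,d\rho\le\sum_jq_j\varphi_\Theta(z_j)+\Lambda^{-14d}.$$
The last sum is the support function of the compact convex set of tensors $\sum_jq_jz_j\otimes\mathbb EY_j^{\otimes d}$, where the $Y_j$ range over random points of $\mathcal B$. So some choice of the $Y_j$ satisfies
$$\Big\|\sum_jq_jz_j\otimes\mathbb EY_j^{\otimes d}-\int z^{\otimes(d+1)}d\rho\Big\|_F\le\Lambda^{-14d}.\tag{5}$$
All first coordinates equal $1$. Therefore (5) also matches $\sum_jq_j\mathbb EY_j^{\otimes l}$ with the $l$th moment of $\rho$ for $0\le l\le d$, and $\sum_jq_jz_j\mathbb EY_j^\top$ with $M_\rho$.

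Divide all measures by $\pi$ and change coordinates so that $M_\omega=I$. By (3), the errors in these matches become $O(\Lambda^{-7d})$. In particular,
$$\sum_jq_j\,\mathbb E(z_j-Y_j)(z_j-Y_j)^\top=M_q-M_\rho+o(1).$$
So $M_\rho\preceq(1+o(1))I$. Then (4) gives $I-M_q\preceq2\zeta I$. Applied to the constant function, this gives $1-\sum_jq_j\le2\zeta$.

Given $J=j$, let $Y=Y_j$ with probability $q_j/\omega_j$, and otherwise draw $Y$ independently from the normalized $\rho$. Let $Y^\circ$ have the normalized law $\rho$. Their moments up to order $d$ differ by $O(\Lambda^{-7d})$. Add to each an independent uniform vector on a centered cube with covariance $\zeta I$. Then
$$\mathbb E(z_J-Y)(z_J-Y)^\top\preceq M_q-M_\rho+14\zeta I.$$
Whitening $Y^\circ$, and applying the same map to $Y$, gives a $d$-model. In the original normalization, every affine $v$ satisfies
$$\pi\,\mathbb E\big[(v-\Pi v)^2\mid J\in S_i\big]\le\sum_jq_jv_j^2-\int v^2d\rho+14\zeta\sum_{j\in S_i}\omega_jv_j^2.\tag{6}$$
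Taking $v=1$ and using (5) gives $\|1-\Pi1\|^2\le15\zeta$.

**The potential.** With $\pi_c$ the weight of cell $c$, let
$$\Psi=\frac1\zeta\sum_c\pi_c\log\frac e{\pi_c}+\sum_{i\text{ active}}\min_\psi\Phi_i(\omega,\psi)\ \ge0.$$
Deleting weight does not increase $\Psi$. Deactivations increase it by at most $\zeta^{-1}m\Lambda^{-2}\log(eN^2)\le1$ in total. Taking $\psi\equiv\log(\zeta/m)$, we see that its initial expectation plus this cost is at most
$$\zeta^{-1}(2+\log m+2\eta_0\log N)+\log(1+m/\zeta)+3\le2\zeta^2\log\Lambda.$$

Suppose first that $f$ comes from $A$. Replace $\psi$ by $\psi+\xi\tau f$. By (3), the coefficient vector of $f$ has norm at most $2\Lambda^6$. Since $(1+a)e^{-a}=1-a^2/2+O(|a|^3)$, the expected change in $\Phi_i$ is at most
$$-\frac{\tau^2}2\Big(\sum_jq_jf_j^2-\int f^2d\rho\Big)+o(\tau^2/m).$$
The entropy term does not increase in expectation, by concavity. By (6) and $\|v-\Pi v\|^2\le2\|f-\Pi f\|^2+30\zeta$, the drift of $\Psi$ is at most $-\tau^2|\omega|\,\mathrm{gap}(A)/4+O(\zeta\tau^2)$.

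Suppose next that $f$ comes from $B$. Keep $\psi$ unchanged. The second derivative of $t\mapsto t\log(1+bt)$ is at most $1/t$, so the $\Phi_i$ increase by at most $\tau^2$ in total expectation. The entropy term decreases by at least $\tau^2|\omega|\,\mathrm{btw}(B)/(2\zeta)$.

Combining the two cases, the drift is at most
$$-\frac{\tau^2}8|\omega|\big(\mathrm{gap}(A)+\mathrm{btw}(B)\big)+O(\zeta\tau^2).$$
Summing over the steps gives $\mathbb E\big[|\omega|(\mathrm{gap}+\mathrm{btw})\big]=O(\zeta)$ at a random step.

**Lost weight.** Deleting small weights loses at most $1/N$. For large weights, let $\hat\omega_j$ equal $\omega_j$ frozen just before deletion. The sum $\sum_j\hat\omega_j\log(N\hat\omega_j)$ starts at zero, has drift at most $\tau^2$, and has terms at least $-1/N$. Each large weight contributes at least $\hat\omega_j\log\Lambda$. Hence $\mathbb E(1-|\omega|)=O(\zeta)$. Since $\mathrm{gap}+\mathrm{btw}\le2$, this also removes the factor $|\omega|$ above.

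Finally, each weight is a supermartingale. So one-point cells have expected weight at most $2\eta_0+m\Lambda^{-2}+o(1)$. ∎

### D.2 Anti-Concentration for Pseudo-Expectations

Write $P\le_{\rm sos}Q$ if $Q-P$ is a sum of squares. A *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. We use three known results.

**Moments** [27, Thm 1.3]. There is an absolute $C_0$ such that, for every log-concave $Y$ and even $l$,
$$\mathbb E\langle w,Y\rangle^l\le_{\rm sos}(C_0l)^l\big(\mathbb E\langle w,Y\rangle^2\big)^{l/2}.\tag{7}$$
The theorem is stated for isotropic $Y$. This form follows by whitening and from $(a+b)^l\le_{\rm sos}2^l(a^l+b^l)$.

**Limits** (Nussbaum's theorem; see [25, Ch. 14]). Take pseudo-expectations of degrees $d\to\infty$ in countably many variables. Suppose that, for a fixed $b$, $\tilde{\mathbb E}z^l\le(bl)^l$ for every variable $z$ and even $l\le d$. Then a subsequence converges on all polynomials to the moments of a unique probability law. Polynomials are dense in $L^q$ of this law for every finite $q$. We call such a law a *limit*.

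**Localization** [16, Sec. 2]. For a compactly supported log-concave density $\rho$, there is a process of log-concave densities $\rho_t$ with $\rho_0=\rho$ and covariances $\Sigma_t$. It satisfies $\mathbb E\Sigma_t=e^{-t}\Sigma_0$ and, writing $\rho_t(g)=\int g\,d\rho_t$,
$$d\rho_t(g)=\big\langle\Sigma_t^{-1/2}\mathrm{Cov}_{\rho_t}(x,g),\,dW_t\big\rangle.$$
For a point mass we use the constant process.

**Lemma 11.** *Fix $b$. For each $d$, let $(\rho,\tilde{\mathbb E})$ be a random pair taking finitely many values. Here $\rho$ is a point mass or a compactly supported log-concave density, with second moment matrix $I$. The pseudo-expectation has degree $d$ in $w$ and satisfies $\mathbb E\tilde{\mathbb E}|w|^l\le b^l$ for even $l\le d$. Let $(z,z')$ be a limit of $(\langle w,Y\rangle,\langle w,Y'\rangle)$, where $Y,Y'$ are independent samples of $\rho$. Then for $0<a<1/2$,*
$$\Pr[\,|z|\le a,\ |z'|\ge1/8\,]\le C_3/\log(1/a),$$
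*where $C_3$ is absolute.*

*Proof.* For each dyadic $t\ge0$, draw $Y_{t,1},Y_{t,2},\dots$ independently from $\rho_t$, and put $z_{t,j}=\langle w,Y_{t,j}\rangle$. By (7), we may pass to a joint limit along a further subsequence. By uniqueness, the limit is exchangeable in $j$ for each $t$ separately. De Finetti's theorem gives random laws $P_t$, conditionally on which the $z_{t,j}$ are independent with laws $P_t$. These have four properties.

(i) *$P_t$ is a martingale.* Let $F$ be a polynomial in variables with times at most $t$, and let $j$ be an index not used in $F$. Then $\mathbb E\tilde{\mathbb E}[F\,(g(z_{t',j})-g(z_{t,j}))]=0$ for $t'>t$ and polynomial $g$. Pass to the limit and use density.

(ii) *Almost surely $P_t(z^4)\le C_4P_t(z^2)^2$, where $C_4=(4C_0)^4$.* By (7) for $\rho_t$, the polynomial $F^2(C_4z_{t,j}^2z_{t,j'}^2-z_{t,j}^4)$ has nonnegative value for unused indices $j\ne j'$. Again pass to the limit and use density.

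(iii) *$\mathbb E\,\mathrm{Var}(P_t)\to0$ as $t\to\infty$.* This follows from $\mathbb E\Sigma_t=e^{-t}\Sigma_0$.

(iv) *For bounded measurable $g$, the process $P_t(g)$ almost surely extends continuously in $t$.* First let $g$ be a polynomial, and put $g_w=g(\langle w,\cdot\rangle)$ and $\Delta_s=\rho_s(g_w)-\rho_t(g_w)$. By Bessel's inequality, its rate of quadratic variation is $\le_{\rm sos}\rho_s(g_w^2)$. Let $H(s)=\mathbb E\tilde{\mathbb E}\Delta_s^4$ and $D=\mathbb E\tilde{\mathbb E}\rho(g_w^4)$. Itô's formula and Cauchy–Schwarz give $H(t')\le6\int_t^{t'}\sqrt{H(s)D}\,ds$. Hence $H(t')\le9D(t'-t)^2$, and in the limit
$$\mathbb E\big(P_{t'}(g)-P_t(g)\big)^4\le9(t'-t)^2\,\mathbb Eg(z)^4.$$
This extends to bounded $g$ by density in $L^4$. Kolmogorov's continuity criterion now applies.

Let $c_0=1/(4C_4)$, $Q=\sqrt{8/c_0}$ and $\beta_t=P_t(|z|>a)$. If $\beta_t\le c_0$, then (ii) gives $P_t(z^2)\le a^2+P_t(z^2)/2$, so $P_t(z^2)\le2a^2$. This has two consequences. The event $\beta_0\le c_0$ contributes at most $128a^2$ to the probability in the lemma. Also, $\beta_t\in[c_0/2,c_0]$ implies $P_t(a<|z|\le Qa)\ge c_0/4$.

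By (i), the event $\mathcal E=\{\beta_0>c_0\}$ contributes at most
$$\mathbb E[(1-\beta_t)\mathbf 1_{\mathcal E}]\le\Pr[\mathcal E,\ \beta_t<c_0/2]+\frac2{c_0}\mathbb E[\beta_t(1-\beta_t)].$$
For every $h>0$, the last expectation is at most $\Pr[|z_{t,1}-z_{t,2}|>h]+\Pr[a<|z|\le a+h]$. By (iii), it therefore tends to zero as $t\to\infty$. By (iv), on the event in the first term the process $\beta$ passes through $[c_0/2,c_0]$. Doob's maximal inequality for the martingale $P_t(a<|z|\le Qa)$ gives
$$\Pr[\,|z|\le a,\ |z'|\ge1/8\,]\le128a^2+\frac4{c_0}\Pr[a<|z|\le Qa].$$
Apply this at each scale $a,Qa,Q^2a,\dots$ up to $\sqrt a$. The annuli are disjoint, so one of them has probability $O(1/\log(1/a))$. The left side increases with the scale, and the lemma follows. ∎

### D.3 The Semidefinite Programs

Let $u=(u_j)$ be formal variables indexed by the support of $\omega$. In a $d$-model, $\Pi u=\langle w_{\mathsf c},Y\rangle$, where $w_{\mathsf c}$ is linear in $u$ and $|w_{\mathsf c}|^2\le2\,\mathbb E[u^2\mid\mathsf c]$. A tensor of Frobenius norm at most one defines a form that is $\le_{\rm sos}|w|^l$. So (7) gives, for even $l\le d$ and an absolute $C_5$,
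$$\mathbb E[(\Pi u)^l\mid\mathsf c]\le_{\rm sos}(C_5l)^l\,\mathbb E[u^2\mid\mathsf c]^{l/2}\le_{\rm sos}(C_5l)^l\,\mathbb E[u^l\mid\mathsf c].\tag{8}$$
The second step is Hurwitz's sum-of-squares form of the AM–GM inequality. Put $C_6=(4C_5)^4$ and $L_a=\sqrt{2C_6/a}$. The programs below use only the weighted points, not the model.

**Tail$(a)$.** Find an affine kernel $A$ and a linear functional $\mathsf L$ on quartic forms in $u$, nonnegative on squares, such that
$$\big[\mathsf L(u_j^3u_l+u_ju_l^3)\big]_{j,l}\preceq A,\qquad\mathsf L(\mathbb Eu^4)\ge a,\qquad\mathsf L\big((\mathbb Eu^2)^2\big)\le L_a^{-2}.$$
Return $A$ and $B=[\mathsf L(u_j^2u_l^2)]_{j,l}$. The diagonal of the first constraint shows that $B$ is a kernel.

If this program is infeasible, every affine $v$ with $\|v\|=1$ satisfies
$$\mathbb E\big[v^2\,\mathbf 1\{|v|\ge L_a\}\big]<3a.\tag{9}$$
To see this, let $u(t)=v/\sqrt{1+2tv^2}$, which solves $\dot u=-u^3$. Put $T=L_a^{-2}$, $A=vv^\top$ and $\mathsf L(F)=\int_0^TF(u(t))\,dt$. The matrix in the first constraint equals $vv^\top-u(T)u(T)^\top$, and the third constraint holds. Moreover $\mathsf L(\mathbb Eu^4)=\frac12\mathbb E[v^2-u(T)^2]$, which is at least one third of the left side of (9).

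For $a=1/12$, (9) implies $\Pr[|v|>1/2]\ge c_1$, where $c_1=1/(2L_{1/12}^2)$. Put $\epsilon_1=c_1\gamma/(320k)$. Choose $\sigma\le1/8$, and then $a\le1/12$, so that
$$\frac{C_3}{\log(1/(3\sigma))}\le\epsilon_1,\qquad\frac{12a}{\sigma^2}\le\epsilon_1,\qquad\frac{6ka}{\sigma^2}\le\Big(\frac\gamma{32}\Big)^2.$$
Put $L=L_a$, and let $\bar u$ be the projection of $u$ onto the affine functions. Call $u$ *nearly affine* under a degree-$d$ pseudo-expectation if
$$\tilde{\mathbb E}\|u\|^2\le1,\qquad\tilde{\mathbb E}\|u-\bar u\|^2\le3a,\qquad\tilde{\mathbb E}\,\mathbb Eu^l\le L^l\quad(l\le d\text{ even}).$$
Its affine kernel is $A=\tilde{\mathbb E}\,\bar u\bar u^\top$, and
$$\tilde{\mathbb E}\|u-\Pi u\|^2\le6a+2\,\mathrm{gap}(A).\tag{10}$$
When (9) holds, clipping $v$ to $[-L,L]$ gives a nearly affine $u$.

**Atom.** Fix polynomials $\chi_0,\chi_1:[-L,L]\to[0,1]$ with these properties on $[-L,L]$:

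- $\chi_0(t)\ge1/2$ for $|t|\le\sigma$, and $\chi_0(t)\le\epsilon_1$ for $|t|\ge2\sigma$.
- $\chi_1(t)\ge1/2$ for $|t|\ge1/2$, and $\chi_1(t)\le\epsilon_1$ for $|t|\le1/4$.

Find a nearly affine $u$ such that $\tilde{\mathbb E}[\mathbb E\chi_0(u)\,\mathbb E\chi_1(u)]\ge5\epsilon_1$ and $B=\frac12\sum_i\tilde{\mathbb E}\,\chi_i(u)\chi_i(u)^\top$ is a kernel. Return $A$ and $B$.

Call the state *regular* if Tail$(1/12)$, Tail$(a)$ and Atom are all infeasible. In a regular state, every affine $v$ with $\|v\|=1$ has
$$\Pr[|v|\le\sigma]<\gamma/(16k),\tag{11}$$
since otherwise its clipped version would solve Atom.

**Fit$(y)$.** Let $g(t_1,\dots,t_k)$ be $\min_it_i/\sigma$ clipped to $[-1,1]$. Fix a polynomial $\tilde g$ within $\gamma/32$ of $g$ on $[-L,L]^k$. Given signs $y_j$, find a pseudo-expectation under which $u^{(1)},\dots,u^{(k)}$ are nearly affine and $\tilde{\mathbb E}\,\mathbb E[y\,\tilde g(u)]\ge\gamma/4$. Return the average $A$ of their kernels, and $B=0$.

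Let $\mathrm{fit}(y)$ be the squared norm of the projection of $y$ onto the functions that are polynomials of degree at most $d$ in $Y$ on each cell.

**Lemma 12.** *There is $d=d(k,\gamma)$ such that the following holds in every $d$-model. Every solution of Tail$(1/12)$, Tail$(a)$ or Atom has $\mathrm{gap}(A)+\mathrm{btw}(B)\ge1/d$. Every solution of Fit$(y)$ has $\mathrm{gap}(A)+\mathrm{fit}(y)\ge1/d$.*

*Proof.* We prove each claim for all large even $d$.

*Tail.* Pair the first constraint with the positive semidefinite form $(f,f')\mapsto\langle f,f'-\Pi f'\rangle$. This gives $2\mathsf L(\mathbb Eu^4-\mathbb E[u^3\,\Pi u])\le\mathrm{gap}(A)$. By $u^3t\le_{\rm sos}\frac34u^4+\frac14t^4$ and (8),
$$a\le2\,\mathrm{gap}(A)+\mathsf L\big(\mathbb E(\Pi u)^4\big)\le2\,\mathrm{gap}(A)+C_6\,\mathrm{btw}(B)+a/2.$$
The same argument applies with $1/12$ in place of $a$.

*Atom.* Suppose there are counterexamples with $d\to\infty$. Put $z=\Pi u$. Let $(u',z')$ be the values of $(u,z)$ at a second sample of $(J,Y)$, conditionally independent given the cell. By Cauchy–Schwarz for the covariance between cells,
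$$\tilde{\mathbb E}\,\mathbb E[\chi_0(u)\chi_1(u')]\ge5\epsilon_1-\mathrm{btw}(B).$$
By (8), we may pass to a limit of $(u,u',z,z')$. In it, $|u|,|u'|\le L$ and $\mathbb E\chi_0(u)\chi_1(u')\ge5\epsilon_1$. By (10), $\mathbb E(u-z)^2\le6a$.

Replacing $Y$ by $Y^\circ$ changes each fixed moment of $(z,z')$ by $O(1/d)$, by Cauchy–Schwarz and the bound on $|w_{\mathsf c}|$. So Lemma 11 applies, and
$$\mathbb E\chi_0(u)\chi_1(u')\le\epsilon_1+\Pr[|z|\le3\sigma,\ |z'|\ge1/8]+\frac{12a}{\sigma^2}\le3\epsilon_1.$$
This is a contradiction.

*Fit.* Again take counterexamples with $d\to\infty$. Pass to a limit of the vectors $u=(u^{(i)})$ and $z=(\Pi u^{(i)})$. By (10), $\|g(u)-g(z)\|\le\sqrt{6ka}/\sigma\le\gamma/32$. By density, some polynomial $P$ has $\|P(z)-g(z)\|\le\gamma/32$. So $\|\tilde g(u)-P(z)\|<\gamma/8$ and $\|P(z)\|<2$.

These strict inequalities concern polynomial moments, so they hold far enough along the subsequence. There $\tilde{\mathbb E}\langle y,P(z)\rangle\ge\gamma/8$. Cauchy–Schwarz gives $\mathrm{fit}(y)\ge(\gamma/16)^2$, a contradiction. ∎

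### D.4 From the Test to the Learner

**The test.** Take $d$ from Lemma 12, and take $\zeta$ small in terms of $d$ and $\gamma$. Given $N$ labeled examples with an $(m,\eta_0)$-covered marginal, run the process on their points. At each step, draw fresh uniform signs $y'$ and solve Tail$(1/12)$, Tail$(a)$, Atom and Fit$(y')$. Use the averages of the four returned pairs of kernels, counting an infeasible program as zero. Stop at a uniformly random step. Accept if $\omega\ne0$ and Fit$(y)$ is feasible for the actual labels $y$.

If $|\omega|\ge1/2$, expanding in an orthonormal basis gives
$$\mathbb E_{y'}\mathrm{fit}(y')\le2\,\omega(\text{one-point cells})+2m(n+2)^d\Lambda/N.$$
Now apply Lemmas 10 and 12 and Markov's inequality. With probability at least $1-O(d\zeta)\ge1-\gamma/16$, the final state is regular and Fit$(y')$ is infeasible. The process never reads the actual labels. So if these are independent uniform signs, the test accepts with probability at most $\gamma/16$.

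Suppose instead that $\mathbb E[y\,h_K(x)]\ge\gamma$ for a $k$-cone $K$. Given the sample, each weight has expectation at most $1/N$. So the final weighted correlation of $y$ with $h_K$ has expectation at least $\gamma-2\,\mathbb E(1-|\omega|)\ge3\gamma/4$. It is therefore at least $\gamma/2$ with probability at least $\gamma/4$.

If the state is also regular, let $u^{(i)}$ be $\ell_i/\|\ell_i\|$ clipped to $[-L,L]$. By (11), $g(u)=h_K$ outside a set of probability $\gamma/16$. Thus $\mathbb E[y\tilde g(u)]\ge\gamma/2-\gamma/8-\gamma/32\ge\gamma/4$, and Fit$(y)$ is feasible. So the test accepts with probability at least $3\gamma/16$.

**A weak learner.** We use a hybrid argument, as in [23]. Choose a uniform position $t\le N$. Fill the earlier positions with true examples, and the later ones with fresh points labeled at random. Fix the coins of the test. Let $T(x,b)\in\{0,1\}$ be its output when $(x,b)$ is placed at position $t$, and put $h(x)=T(x,1)-T(x,-1)$.

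Telescoping over $t$ shows that the mean of $\mathbb E[y\,h(x)]$ is twice the difference of the two acceptance probabilities, divided by $N$. This is at least $\gamma/(4N)$. Hence $\mathbb E[y\,h(x)]\ge\gamma/(8N)$ with probability at least $\gamma/(8N)$.

**Boosting.** We use the potential of [20]. Assume $\gamma\le1/2$, and define $N$ with $m\lceil1/\epsilon\rceil$ in place of $m$. Put $\Delta=\epsilon\gamma/(8N)$. Let $\phi(t)=e^{-t}$ for $t\ge0$ and $\phi(t)=1-t$ for $t<0$. Starting from $F=0$, define the weight $\kappa(x,y)=\min\{1,e^{-yF(x)}\}$.

In each round, call the weak learner polynomially many times on examples retained with probability $\kappa$. Cap the number of draws so that sampling succeeds with high probability if $\mathbb E\kappa\ge\epsilon$. Add $-\mathrm{sign}(F)$ to the resulting candidates, and estimate each $\mathbb E[\kappa yh]$ to within $\Delta/4$. If some estimate is at least $3\Delta/4$, add $\Delta h/2$ to $F$. Otherwise stop and output $\hat h=\mathrm{sign}(F)$.

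Since $\phi'$ is $1$-Lipschitz, each update lowers $\mathbb E\phi(yF)$ by at least $\Delta^2/8$. So there are at most $8/\Delta^2$ updates. With polynomially many samples, all rounds succeed with probability $0.9$.

Fix $K$ with $\mathrm{err}(h_K)\le\mathrm{OPT}+\epsilon$. At termination,
$$\mathbb E[\kappa y\hat h]\ge-\epsilon,\qquad\mathbb E[\kappa yh_K]\le\gamma\,\mathbb E\kappa+\epsilon+\eta/\eta_0.$$
Indeed, if the second inequality failed, then $\mathbb E\kappa\ge\max\{\epsilon,\eta/\eta_0\}$. The retained examples would have an $(m\lceil1/\epsilon\rceil,\eta_0)$-covered marginal and correlation at least $\gamma$ with $h_K$. The weak learner would then have supplied an update.

Since $\mathbb E[\kappa yh_K]\ge\mathbb E\kappa-2\,\mathrm{err}(h_K)$, we get $\mathbb E\kappa\le4\,\mathrm{err}(h_K)+2\epsilon+2\eta/\eta_0$. Since $\kappa\le1$, with equality wherever $\hat h$ errs,
$$2\big(\mathrm{err}(\hat h)-\mathrm{err}(h_K)\big)\le\mathbb E[\kappa y(h_K-\hat h)]\le4\gamma\,\mathrm{err}(h_K)+3\epsilon+2\eta/\eta_0.$$
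Rescaling $\gamma$ and $\epsilon$ completes the proof. ∎

## E Proof of Theorem 7

Assume $\gamma\le1/8$. It suffices to reach error $(1+O(\gamma))\mathrm{OPT}+O(\epsilon)$. Fix $K$ with $\mathrm{err}(h_K)\le\mathrm{OPT}+\epsilon$.

If $\mathcal D(K)<\gamma p$, then $\mathrm{err}(h_K)\ge(1-\gamma)\Pr[y=+1]$, so the constant $-1$ is a good candidate. Assume from now on that $\mathcal D(K)\ge\gamma p$. The label budget for Algorithm 1 is ten times the bound of Theorem 5, with $\gamma p$ in place of $p$.

**A good candidate.** Consider the guess with
$$\max\{\mathrm{err}(h_K),\epsilon\}\le\bar\eta<2\max\{\mathrm{err}(h_K),\epsilon\}.$$
Compare the run with an ideal run on the same points labeled by $h_K$. Each of the following holds with probability at least $0.9$.

- All $M$ labels agree with $h_K$, so the two runs coincide.
- The ideal run stays within its budget.
- Apart from a set of mass $\gamma\bar\eta/(2C_1)$, the ideal region $\mathcal U=\mathcal U_M$ is covered by at most $H$ convex sets of total mass at most $H\bar\eta$. Here $H=(\frac np\log\frac1\epsilon)^C$.

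The last statement follows from (2), Markov's inequality and Theorem 3. There are two exceptions, when $\bar\eta$ exceeds a small constant and when $\mathcal D(K)<G\rho_M$. In both, $H\bar\eta\ge1$, and $\mathbb R^n$ itself is a cover.

Assume all three statements. Outside $\mathcal U$, the candidate equals $h_K$. If $\mathcal D(\mathcal U)<\gamma\bar\eta$, any prediction on $\mathcal U$ adds at most $\gamma\bar\eta$ to the error.

Otherwise, apply Lemma 4 to each set of the cover, with exceptional mass $\gamma/(2C_1H)$. This shows that $\mathcal D|_{\mathcal U}$ is $(m,\eta)$-covered with
$$m=\mathrm{poly}(n,H),\qquad\eta=\frac{\gamma\bar\eta}{C_1\mathcal D(\mathcal U)}.$$
Run Theorem 6 with this $m$ and accuracy $\gamma/(2H)$. It needs $\mathrm{poly}(n,H)$ labeled examples from $\mathcal U$. With probability $0.9$ we find them among $\mathrm{poly}(n,H)/\bar\eta$ unlabeled draws. If we do not, we predict $-1$ on $\mathcal U$.

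Since $\mathcal D(\mathcal U)\le2H\bar\eta$, a successful run gives a candidate with error at most
$$(1+\gamma)\,\mathrm{err}(h_K)+2\gamma\bar\eta\le(1+5\gamma)\,\mathrm{err}(h_K)+\epsilon.$$
Each repetition succeeds with probability at least $1/2$. So the list contains such a candidate with probability $1-\delta/2$.

**Selection.** For each pair $h,h'$, estimate $\Pr[h\ne h']$ to within $\epsilon$ from unlabeled points. Declare a tie if the estimate is below $2\epsilon$. Otherwise estimate $\Pr[h\ne y\mid h\ne h']$ to within $\gamma$, and say that $h$ loses if this estimate exceeds $1/2+\gamma$. With $\mathrm{polylog}(1/(\epsilon\delta))$ labels in total, all estimates are accurate with probability $1-\delta/2$.

The best candidate $h'$ then never loses, so an output $h$ exists. As $h$ does not lose to $h'$,
$$\mathrm{err}(h)-\mathrm{err}(h')\le\max\big\{3\epsilon,\ 4\gamma\,(\mathrm{err}(h)+\mathrm{err}(h'))\big\}.$$
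This gives the error bound. The bounds on labels and time follow by summing over the runs. ∎

## F Proof of Lower Bounds

We use a standard argument, as in [13]. Suppose $M$ labelings differ from a common baseline on pairwise disjoint sets, and no hypothesis is acceptable for two of them. Fix the unlabeled points and the coins. On the baseline, $q$ queries meet at most $q$ of the sets. For all other labelings the learner gives the same output. Its average success probability is thus at most $(q+1)/M$, which forces $q=\Omega(M)$.

**(a)** Take the baseline $-1$ and $\lfloor1/p\rfloor$ disjoint planar wedges of mass $p$.

**(b)** Let $n=k-1$. The baseline is the positive orthant. In the coordinates $u_i=x_i/x_n$ for $i<n$, the Gaussian on $\{x_n>0\}$ has density proportional to $(1+|u|^2)^{-n/2}$.

Fix a large constant $D$. For nonnegative integers $b_1,\dots,b_{n-1}$ with sum $S$, one more origin-centered halfspace cuts off the simplex $\{u\ge0:\sum_iD^{b_i}u_i<1\}$. Define its core by $u_i>D^{-b_i-1}$ for all $i$. The cores are disjoint, and there are $\Omega(S^{k-3})$ of them. Each has mass at least $\mu=c_kD^{-S}$, while the rest of its simplex has mass $O_k(\mu/D)$.

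For each $b$, flip the labels on the core only. For $D$ large enough, $A\cdot\mathrm{OPT}<\mu/2$. Take the largest $S$ with $\mu\ge2\epsilon$, so that $S\asymp\log(1/\epsilon)$. An acceptable hypothesis has error below $\mu$, while two labelings differ on mass at least $2\mu$. For small $\epsilon$, the positive class has mass at least $2^{-k}$.

**(c)** Take norms $\|\cdot\|_{(1)}\le\dots\le\|\cdot\|_{(M)}$ on $\mathbb R^n$ and numbers $0=t_0<\dots<t_M$. Put
$$\phi_T(x)=\max\Big\{1,\ \max_i\big(\|x\|_{(i)}-e^{Tt_{i-1}}\big)\Big\}.$$
The density proportional to $\phi_T^{-n}$ on $\{|x|\le e^{Tt_M}\}$ is symmetric and $-1/n$-concave. If $|x|=e^{Tt}$ with $t_{i-1}<t<t_i$, then $\phi_T(x)/\|x\|_{(i)}\to1$ as $T\to\infty$. Also $|x|/\phi_T(x)$ is bounded. By dominated convergence in polar coordinates, the law of the direction $\theta=x/|x|$ converges in total variation to the density proportional to
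$$\sum_i(t_i-t_{i-1})\,\|\theta\|_{(i)}^{-n}.$$

Now let $n=3$ and $M=\lfloor1/(2\epsilon)\rfloor$. Take distinct points $a_i=(\cos\vartheta_i,\sin\vartheta_i,1)$. Let the unit ball of the $i$th norm be a very thin ellipsoid around the line through $a_i$, scaled so that the norms increase. Choose the $t_i$ so that the $M$ terms have equal mass. Then each of $M$ prescribed small conic neighborhoods of $\pm a_i$ has mass arbitrarily close to $1/M$. In particular, with probability $0.99$ the learner sees no point outside them.

For each $i$, some origin-centered halfspace is strictly negative at $a_i$ and strictly positive at every other $a_j$. Within the neighborhoods, it differs from the baseline $\mathrm{sign}(x_3)$ only on the $i$th one. Two such labelings differ on mass greater than $2\epsilon$, and each has positive mass $1/2$ by symmetry. Hence $\Omega(M)=\Omega(1/\epsilon)$ labels are needed. ∎
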